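# Steepest Descent on the Hinge Loss is PSPACE-Complete: Geometry and Complexity of SVM and Eν–SVM Training

Claude

*Autonomous unpublished manuscript*

**Abstract**

The RapMinos algorithm of Barbero, Takeda and López trains the non-convex Eν–SVM by following minimum-norm subgradients. We observe that, for the Euclidean norm, its path is the radial projection of the gradient flow of a convex function. We then prove that such flows can carry out any polynomial-space computation, although they never increase distances. Predicting a test label of the classifier that gradient flow learns from the ordinary hinge loss is PSPACE-complete, even for linearly separable data with one-digit integer features and zero initialization. The same instances are hard for stochastic subgradient descent with the usual decreasing stepsizes. RapMinos can need exponentially many iterations, and it is PSPACE-hard to decide whether it returns a global minimum or an exponentially worse local one.

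**Keywords:** SVM, Eν–SVM, gradient flow, implicit bias, PSPACE-completeness

## 1. Introduction

Consider training a linear classifier on samples $(X_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i=1,\dots,m$. Writing $t_+=\max\{t,0\}$, support vector models are built on the hinge loss

$$L(W)=\sum_{i=1}^m(1-y_i\,W\cdot X_i)_+ . \tag{1}$$

The Eν–SVM of Pérez-Cruz et al. (2003) uses a variable margin and requires $\|W\|=1$. Barbero et al. (2015) gave it the geometric form

$$\min_{\|W\|=1} f(W),\qquad f(W)=\max_{X\in\mathcal U_-}W\cdot X-\min_{X\in\mathcal U_+}W\cdot X . \tag{2}$$

Here the reduced convex hull $\mathcal U_\pm$ consists of the convex combinations of class $\pm1$ with weights at most $2/(\nu m)$. When the hulls overlap, (2) is non-convex. Their RapMinos algorithm starts at the difference of the class barycenters and follows directions of steepest descent. Their experiments raise two questions: is the method always fast, and which local minimum does it find?

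The second question also arises for the convex loss (1), which usually has many minimizers. The choice that an algorithm makes among them is called its implicit bias. For least squares, gradient descent selects the minimizer nearest to its starting point (see Gunasekar et al., 2018). For the logistic loss on separable data, it selects the direction of maximum margin (Soudry et al., 2018). Both can be computed in polynomial time. Dauber et al. (2020) exclude certain descriptions by regularizers for general convex losses, but do not determine how hard the selected point is to compute.

Predicting an algorithm is known to be PSPACE-hard for some simplex pivoting rules (Adler et al., 2014; Fearnley and Savani, 2015). The closest result to ours is that of Chatziafratis et al. (2019), who show that online gradient descent can simulate polynomial-space computations, already for soft-margin SVMs. Their simulation uses a prescribed order of the examples and the finite jumps of the iterates. Hardness results for stationary points and local minima (Fearnley et al., 2020; Ahmadi and Zhang, 2020) rely on non-convexity. SVM regularization paths can have exponentially many bends (Gärtner et al., 2012), but each of their points is easy to compute.

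A convex gradient flow has no order of examples, no jumps and no spurious minima. Moreover, two of its trajectories never move apart, so a signal that has been weakened cannot be restored. To our knowledge, no PSPACE-hardness result was known for such flows. Our contributions are these:

- We identify Euclidean RapMinos with a convex gradient flow (Proposition 4).
- We construct a convex sum of polynomially many hinges whose flow evaluates a quantified Boolean formula (Theorem 8).
- We deduce that the implicit bias of (1) is PSPACE-complete on separable data (Theorem 9 and Corollary 11). The same instances are hard for stochastic subgradient descent (Corollary 12).
- We prove that RapMinos is exponential in the worst case and that its output is PSPACE-hard to predict (Theorem 13).
- We show that smoothness does not help at finite times, by treating logistic regression (Corollary 14).

Section 2 relates RapMinos to convex flows. Section 3 encodes a computation in a long product of projections, and Section 4 makes one convex function execute that product. Sections 5 and 6 give the consequences for (1) and (2), and Section 7 concludes. Auxiliary proofs are in the appendices.

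## 2. Geometry in RapMinos

All norms are Euclidean unless marked otherwise. A *flow line* of a convex function $\varphi:\mathbb R^n\to\mathbb R$ is a locally absolutely continuous curve with $-\dot W(t)\in\partial\varphi(W(t))$ for almost all $t\ge0$. We begin with three standard facts (see Brézis, 1973, for the general theory).

**Lemma 1** *Let $W$ be a flow line, and let a curve $V$ satisfy $-\dot V+e\in\partial\varphi(V)$ for some defect $e(t)$. Then*

$$\|W(t)-V(t)\|\le\|W(0)-V(0)\|+\int_0^t\|e\| .$$

*In particular, a flow line is determined by its starting point.*

**Proof** Monotonicity of $\partial\varphi$ gives $\frac{d}{dt}\frac12\|W-V\|^2\le\|e\|\,\|W-V\|$. ■

**Lemma 2** *If $\varphi$ is convex and polyhedral, a flow line starts at every point and has finitely many straight pieces. Each piece follows the negative minimum-norm subgradient up to the first breakpoint of $\varphi$ in that direction. If $\varphi$ is bounded below, the line stops at a minimizer in finite time.*

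**Proof** Let $g$ be the minimum-norm element of $\partial\varphi(W)$. The derivative of $\varphi$ in direction $-g$ is $-\|g\|^2$. Hence $g$ remains a subgradient along $W-tg$, up to and including the first breakpoint. There it is no longer the shortest subgradient, since otherwise the slope would not change. The minimum norm thus decreases strictly from piece to piece, and there are only finitely many subdifferentials. If $\varphi$ is bounded below and $g\neq0$, a breakpoint exists. ■

**Lemma 3** *Let $\Pi$ be the orthogonal projection onto an affine subspace $S$, and let $\kappa>0$. While a flow line is outside $S$ and satisfies*

$$\varphi(W)\ge\varphi(\Pi W)+\kappa\operatorname{dist}(W,S), \tag{3}$$

*its distance to $S$ decreases at rate at least $\kappa$. If (3) holds everywhere, every subgradient of $\varphi|_S$, taken parallel to $S$, is a subgradient of $\varphi$.*

**Proof** With $g=-\dot W$, the derivative of $\frac12\operatorname{dist}(W,S)^2$ is $g\cdot(\Pi W-W)\le\varphi(\Pi W)-\varphi(W)$. This gives the first claim. If $g$ is a subgradient of $\varphi|_S$ at $Y$, then $\varphi(W)\ge\varphi(\Pi W)\ge\varphi(Y)+g\cdot(W-Y)$. ■

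At a unit vector $W$, RapMinos chooses $g\in\partial f(W)$ so that $d=-(g-(g\cdot W)W)$ is as short as possible. It stops if $d=0$. Otherwise it advances along $d$ to the next breakpoint of $f$ and normalizes. We consider exact arithmetic and zero stopping tolerance. Additional stops before a breakpoint affect neither the path nor the output.

**Proposition 4** *Suppose $f(W)>0$ for all $W\ne0$. The iterates of RapMinos are normalized points of the unconstrained flow line of the convex function $f$ with the same start. Each iteration covers at most one straight piece. The output is the direction of the last piece, which lies on a ray from the origin.*

**Proof** As $f$ is positively homogeneous, $g\cdot W=f(W)$ for every $g\in\partial f(W)$. So $\|d\|^2=\|g\|^2-f(W)^2$, and RapMinos selects the minimum-norm subgradient. Moreover,

$$W+sd=(1+sf(W))\,(W-tg),\qquad t=\frac{s}{1+sf(W)} .$$

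The two segments therefore have the same radial projection, and their first breakpoints correspond. If $d\ne0$, a breakpoint occurs at finite $s$, because $f(W)-s\|d\|^2$ eventually becomes negative. Rescaling a starting point rescales its flow line, so normalization has no further effect. Finally, $d=0$ means $g=f(W)W$, and then the flow runs straight to the origin. ■

## 3. Computing with Projections

Let $\Phi$ be a quantified Boolean formula of length $N$, with an even number $D$ of alternating quantifiers starting with $\exists$. Deciding $\Phi$ is PSPACE-complete (Stockmeyer and Meyer, 1973). Five memory states suffice for this task if a clock is available. The following form of this fact is due to Barrington (1989) and Cai and Furst (1991); Appendix A recalls the proof.

**Lemma 5** *There is a sequence of $5^D$ permutations of $\{1,\dots,5\}$ whose composition sends $1$ to $2$ if $\Phi$ is true, and fixes $1$ otherwise. Each permutation is computable in polynomial time from $\Phi$ and its position.*

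We want to perform these permutations by orthogonal projections. Projecting onto a slowly turning line rotates a vector with little loss. Kopecká and Müller (2014) and Kopecká and Paszkiewicz (2017) use this effect to build divergent products of projections in Hilbert space. We need exponentially small losses, with only polynomially many dimensions and hyperplanes. We obtain them by assembling the slope of the line from its binary digits.

**Proposition 6** *Given $\Phi$ and $\zeta\in(0,1)$, one can compute in time $\mathrm{poly}(N,\log(1/\zeta))$ nonzero integer vectors $a_1,\dots,a_J$, an integer $r$ with $2^r>5^D$, and a Boolean circuit. For each $l=1,\dots,2^r-1$, the circuit names one halfspace $H_j=\{x:a_j\cdot x\le0\}$ or none. Call the last two coordinates $u,v$. Then:*

1. *The $u$ and $v$ entries of every $a_j$ are nonpositive. Both signed unit vectors of every other coordinate occur among the $a_j$.*
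2. *Projecting $x^0=2e_1$ successively onto the named halfspaces gives $(0,\dots,0,u^*,v^*)$ with $u^*,v^*\ge0$. The pair $(u^*,v^*)$ is within $\zeta$ of $(1,0)$ if $\Phi$ is true, and of $(0,1)$ otherwise.*

**Proof** Write $x=(\xi,\chi,u,v)$, with registers $\xi\in\mathbb R^6$ and auxiliary coordinates $\chi_0,\dots,\chi_b$. A projection onto a hyperplane is the composition of the projections onto its two halfspaces, so we may use hyperplanes.

A *move* transfers the content of register $i$ to an empty register $j$. With register 6 as a spare, a transposition takes three moves. Lemma 5 therefore requires at most $12\cdot5^D$ moves.

To approximate a move, project onto $\{\chi=0,\ \xi_j=\alpha\xi_i\}$ for $\alpha=2^{-b},2\cdot2^{-b},\dots,1$. Then project onto $\{\chi=0,\ \xi_i=\alpha\xi_j\}$ for $\alpha=1-2^{-b},\dots,0$. In the plane of the two registers, these are $2^{b+1}$ lines with consecutive angles at most $2^{-b}$. The content arrives in register $j$ multiplied by a factor in $[1-2^{-b},1]$. The other registers are unchanged.

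Next, take one such subspace $V_0=\{\chi=0,\ \xi_j=\alpha\xi_i\}$. Write $\alpha=\sum_{l=0}^b\alpha_l2^{-l}$ with $\alpha_l\in\{0,1\}$, put $\kappa=2^{-3b}$, and define $V$ by

$$\chi_l=\kappa\alpha_l\xi_i\quad(0\le l\le b),\qquad \kappa\xi_j=\sum_{l=0}^b2^{-l}\chi_l . \tag{4}$$

The subspace $V$ is the graph of a linear map from $V_0$ to $V_0^\perp$ of norm at most $\kappa\sqrt{b+1}$. Hence the orthogonal projections satisfy $\|P_V-P_{V_0}\|\le\kappa\sqrt{b+1}$. As $i,j,\alpha$ vary, the equations (4) use only $7(b+1)+6$ different hyperplanes.

For fixed $V$, the $b+2$ normals in (4) are independent. After scaling they are integer vectors of norm at most $2^{3b+1}$. By Appendix B, cycling $2^{O(b^2)}$ times through their hyperplanes approximates $P_V$ within $\kappa$ in operator norm.

Use this cycle in place of each projection $P_{V_0}$. All maps are nonexpansive and all states have norm at most 2, so the errors add up to at most

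$$12\cdot5^D\left(2^{1-b}+2^{b+3}\kappa\sqrt{b+1}\right)\le120\cdot5^D2^{-b}.$$

This is at most $\zeta$ for some $b=O(D+\log(1/\zeta))$. The state is then within $\zeta$ of $2e_2$ if $\Phi$ is true, and of $2e_1$ otherwise.

Finally, project onto $\{\xi_2\le u\}$ and $\{\xi_1\le v\}$. Then project onto the coordinate hyperplanes of $\xi$ and $\chi$. Both claims follow. After padding with idle instructions, the sequence consists of a fixed number of nested loops and this final part. Its $l$-th instruction is thus computable in polynomial time, which gives the circuit. ■

## 4. Structure of the Convex Machine

The projections still need an external controller. We now include the controller in the objective function.

A clock $\tau$ runs down from $2^r$ to $0$, and *tick $l$* is the interval $2^r-l\le\tau\le2^r-l+1$. Each halfspace becomes a movable wall $a_j\cdot x\le b_j(\tau)$. Fix an integer $B\ge2\max_j\|a_j\|$, and let $\operatorname{tent}(\tau)=(4\operatorname{dist}(\tau,\mathbb Z)-1)_+$. The next lemma is proved in Appendix C.

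**Lemma 7** *One can construct in polynomial time gates $z_i=(\ell_i(\tau,z_1,\dots,z_{i-1}))_+$, $i=1,\dots,q$, where $\ell_1=\tau-1$ and the other $\ell_i$ are linear forms with integer coefficients. One gate equals $\operatorname{tent}(\tau)$ on $[1,2^r]$. There are distinct gates $b_1,\dots,b_J$ such that:*

- *during a tick that names $H_j$, we have $b_j=B(1-\operatorname{tent}(\tau))$;*
- *during every other tick, $b_j=B$;*
- *for $0\le\tau\le1$, we have $b_j=B\tau$.*

We enforce the gates by penalties with geometrically decreasing weights. Fearnley et al. (2024) use such weights to evaluate circuits inside non-convex quadratic programs. Here the penalties are convex, and the gate values remain exact while their input moves.

**Theorem 8** *Given $\Phi$ and $\zeta$, one can compute in time $\mathrm{poly}(N,\log(1/\zeta))$ a sum $F$ of positive parts of rational affine functions of $w=(\psi,u,v)$, a point $w^0=(\psi^0,0,0)$, and a time $T$, with the following properties.*

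1. *The flow line of $F$ from $w^0$ stops by time $T$ at $(0,u^*,v^*)$, with $u^*,v^*$ as in Proposition 6.*
2. *Let $\bar F(c,w)$ be obtained by multiplying the constant terms in $F$ by $c$. Then $\bar F(c,w)\ge\|\psi\|$ everywhere, and $\bar F(c,0,u,v)=0$ for $c,u,v\ge0$.*

**Proof** Let the integer $C\ge B$ bound the absolute values of the coefficients of all $\ell_i$. Put $\gamma_i=(6C)^{q-i+1}$ and $\Lambda=(6C)^{q+1}$. The variables are $w=(z_0,z_1,\dots,z_q,x)$. The clock is $\tau=z_0/\Lambda$, and $\psi$ collects all coordinates except $u,v$. Define

$$F(w)=|z_0|+\sum_{i=1}^q\gamma_i\bigl(|z_i|+2(\ell_i-z_i)_+\bigr)+\sum_{j=1}^J(a_j\cdot x-b_j)_+ . \tag{5}$$

Each $b_j$ here is one of the variables $z_i$, and each absolute value is a sum of two hinges.

The only constant term is the $-1$ in $\ell_1$. Part 1 of Proposition 6 shows that $\bar F$ vanishes where claimed. Together with $\gamma_i\ge2$ and $(a_j\cdot x-b_j)_++|b_j|\ge(a_j\cdot x)_+$, it also gives $\bar F\ge\|\psi\|_1$. This proves part 2.

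For part 1 we describe a path and verify that the flow follows it exactly. As $\tau$ decreases from $2^r$ to $0$, let every $z_i$ take its circuit value. Start with $x=x^0$. While a wall closes, let it push $x$ along $-a_j$ from the moment of contact. At all other times keep $x$ fixed.

Each tick then performs the named projection. Since $\|x\|\le2$, no other wall is violated during a tick. For $\tau\le1$ we have $x=(0,u^*,v^*)$, which lies in every $H_j$. The path thus ends at a zero of $F$. Let $w^0$ be its first point.

Cut the path into finitely many straight pieces, on each of which every $\ell_i$ has constant sign and $x$ is either fixed or being pushed. Traverse one piece with $\dot\tau=-\sigma$, where $\sigma\in[0,2/\Lambda]$ is still to be chosen. We construct a subgradient equal to $-\dot w$.

*Walls.* We have $\dot x=-\theta a_j$. If the wall is pushing, $\theta=4B\sigma/\|a_j\|^2\le1$; otherwise $\theta=0$. In either case $\theta$ is an admissible multiplier for that hinge. The other walls receive multiplier zero.

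*Gates.* At $z=\ell_+$, the function $|z|+2(\ell-z)_+$ has a subgradient $(\pi,\beta)$ with respect to $(z,\ell)$ for every $\pi\in[-1,1]$. Take $\beta=1-\pi$ if $\ell\ge0$, and $\beta=0$ otherwise. The equation for $z_i$ is

$$\gamma_i\pi_i=-\dot z_i+\theta\,\mathbf 1[z_i\text{ is }b_j]-\sum_{k>i}\gamma_k\beta_k\frac{\partial\ell_k}{\partial z_i}.$$

Solve these equations for $i=q,q-1,\dots,1$. The circuit values are $(2C)^q$-Lipschitz in $\tau$, so $|\dot z_i|\le1$. Inductively $0\le\beta_k\le2$, and the right side has absolute value at most

$$2+2C\sum_{k>i}\gamma_k\le\tfrac13\gamma_i+\tfrac25\gamma_i<\gamma_i .$$

Thus every $\pi_i$ is admissible. All multipliers depend continuously on $\sigma$.

*Clock.* The remaining equation is

$$\Lambda\sigma=1+\frac1\Lambda\sum_{i=1}^q\gamma_i\beta_i\frac{\partial\ell_i}{\partial\tau}.$$

Its right side is continuous in $\sigma$ and lies in $[1/2,3/2]$. The intermediate value theorem gives a solution with $\sigma\ge1/(2\Lambda)$.

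With these speeds the path is a flow line, and it is the only one from $w^0$ by Lemma 1. It ends by time $T=2^{r+1}\Lambda$. ■

## 5. Hardness of SVM Training

The function (5) has large coefficients and a special starting point. We now remove both.

### 5.1 Small Coefficients

Given an integer $P$, let $\iota$ replace each coordinate $t$ by the block $t(1,2^{-1},\dots,2^{-P})$. Then $\iota^\top\iota=\vartheta I$ with $1\le\vartheta\le4/3$. So $\iota$ is a similarity, and it preserves flow lines up to a change of time scale. We use two further properties.

First, if $a$ has entries in $2^{-P}\mathbb Z\cap(-1,1)$, binary expansion gives a vector $A$ with entries in $\{0,\pm1\}$ and $\iota^\top A=a$. We call $A$ the *digit vector* of $a$.

Second, the image of $\iota$ is cut out by the forms $W_{l-1}-2W_l$ within the blocks. Denote all these forms by $R_l\cdot W$, and put $\Delta(W)=\max_l|R_l\cdot W|$. Let $W'$ be the point of the image with the same leading coordinate as $W$ in every block. Induction along the blocks gives

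$$\|W-W'\|_\infty\le\Delta(W). \tag{6}$$

### 5.2 The Limit of the Flow

Let $W^\infty$ be the end of the flow line of (1) that starts at zero.

**Theorem 9** *From $\Phi$ one can compute in polynomial time a linearly separable training set with features in $\{-9,\dots,9\}$, and a test point $X_0$ that is a difference of two coordinate vectors, such that*

$$W^\infty\cdot X_0\ge2^N\ \text{ if $\Phi$ is true},\qquad W^\infty\cdot X_0\le-2^N\ \text{ otherwise}.$$

**Proof** Apply Theorem 8 with $\zeta=1/4$. Replace $F(w)$ by $\lambda F(w/\lambda)$ with $\lambda=2^{N+2}$. This multiplies $w^0,T,u^*,v^*$ by $\lambda$ and preserves part 2. Now $|u^*-v^*|\ge2^{N+1}$, and the sign gives the answer.

*The data.* Consider $\mu\bar F(c,\tilde w+cw^0)$ as a function of $(E,c,\tilde w)$, where $E$ is an additional scalar. We will choose a small $\mu>0$ and then a large $P$. Taking $\mu$ to be a common denominator times a negative power of two, the $k$ linear forms of this function have digit vectors $A_1,\dots,A_k\in\mathbb R^n$.

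For $W\in\mathbb R^n$, let $E$ and $c$ denote the leading coordinates of their blocks, and let $e$ be the last coordinate of the $E$ block. Put $\rho=1-e-c$ and $K=54kn$, and define

$$L(W)=\sum_{i=1}^k(\rho+A_i\cdot W)_++2K\sum_{l,\pm}(\rho\pm4R_l\cdot W)_++K(\rho+2c)_+ . \tag{7}$$

Every hinge has constant term 1 and integer coefficients of absolute value at most 9. Reading the weights as repetitions, (7) has the form (1). The labels can be chosen freely by changing signs of the $X_i$. Let $X_0$ read the leading coordinate of the $u$ block minus that of the $v$ block.

*An attracting subspace.* Let $S=\{W:\Delta=0,\ \rho=0\}$. Let $\tilde L\le L$ be (7) with its last term replaced by $K(\rho+2c)$. We claim that $\tilde L$ satisfies (3) with $\kappa=1$.

By (6), $e\le2^{-P}E+\Delta$. Since $\rho+2c=2-2e-\rho$,

$$\begin{aligned}2\sum_{l,\pm}(\rho\pm4R_l\cdot W)_++\rho+2c&\ge|\rho+4\Delta|+4\Delta+2-2e\\&\ge\tfrac13(|\rho|+\Delta)+2(1-2^{-P}E),\end{aligned}$$

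with equality on $S$. Passing to $W'$ and then adjusting its $c$ block shows that $\operatorname{dist}(W,S)\le3\sqrt n\,(|\rho|+\Delta)$. The first sum in (7) is $2k\sqrt n$-Lipschitz. Therefore

$$\tilde L(W)-\tilde L(\Pi W)\ge\Bigl(\frac K{9\sqrt n}-2^{1-P}K-2k\sqrt n\Bigr)\operatorname{dist}(W,S).$$

The factor is at least 1 once $2^P\ge36\sqrt n$, which proves the claim.

Use $(c,\tilde w)$ as coordinates on $S$. Up to the factor $\vartheta$, which only rescales time and distance, the metric and the objective are

$$M\,dc^2+\|d\tilde w\|^2\quad(M=4^P+1),\qquad \tilde L|_S=\mu\bar F(c,\tilde w+cw^0)+2Kc . \tag{8}$$

At points of $S$ with $c\ge0$ we have $L=\tilde L$. By Lemma 3 and $L\ge\tilde L$, subgradients of (8) at these points are subgradients of $L$. We follow the flow in three stages.

*Reaching $S$.* Put $Y_0=\iota(0,1,0)\in S$, so that $\|Y_0\|<1.16$. By Lemma 3, the flow of $\tilde L$ from zero reaches $S$ before time $1.16$, and its distance to $S$ never exceeds $1.16$.

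The forms $\rho$ and $R_l\cdot W$ are constant on $S$. Hence the component parallel to $S$ of any subgradient of $\tilde L$ has norm at most $2^{\mathrm{poly}(N)}\mu+2^{1-P}K$. Also $\|\Pi0-Y_0\|\le2^{1-P}$. Throughout this stage, then,

$$\|\Pi W-Y_0\|\le2^{\mathrm{poly}(N)}(\mu+K2^{-P}). \tag{9}$$

If this bound is below $0.04$, then $\|W-Y_0\|\le1.2$ and $\rho+2c\ge2-1.2\sqrt2>0$. So this curve is also the flow line of $L$.

*Computing.* Let $w(t)$ be the flow line of $F$. Consider the curve $c=1$, $\tilde w=w(\mu t)-w^0$, for $0\le t\le T/\mu$. It starts at $Y_0$ and satisfies the flow equation of (8) exactly in $\tilde w$. Its defect in the $c$ direction has norm at most $2^{\mathrm{poly}(N)}K/\sqrt M$. The integrated defect is therefore at most

$$2^{\mathrm{poly}(N)}K2^{-P}/\mu . \tag{10}$$

*Reaching zero loss.* Continue with $\dot c=-\sigma$ and $\tilde w=(-c\psi^0,u^*,v^*)$ until $c=0$. By part 2 of Theorem 8, every vector $(0,g,0,0)$ with $\|g\|\le1$ is a subgradient of $\bar F$ along the way. The flow equations become

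$$\sigma\psi^0=-\mu g,\qquad M\sigma=2K+\mu\,g\cdot\psi^0 .$$

They are solved by $\sigma=2K/(M+\|\psi^0\|^2)$ and $g=-\sigma\psi^0/\mu$, whose norm also has a bound of the form (10). Provided $\|g\|\le1$, this stage is an exact flow line. It ends at $Y=\iota(2^P,0,(0,u^*,v^*))$, where $L(Y)=0$. In particular, the data are linearly separable.

The numbers $n$ and $K$ grow only linearly in $P$. We can thus take $\log(1/\mu)$, and then $P$, polynomial in $N$ so that all bounds (9) and (10) are below $0.04$. Lemma 1 gives $\|W^\infty-Y\|\le1$. Since $Y\cdot X_0=u^*-v^*$, the theorem follows. ■

### 5.3 Discrete and Stochastic Steps

The following estimate is proved in Appendix D.

**Lemma 10** *Let $\varphi$ be convex and $G$-Lipschitz, with flow line $W$. Let $V_{k+1}=V_k-s_kg_k$, where $V_0$ and the steps $s_k>0$ are deterministic and $\|g_k\|\le G$. Suppose that the conditional expectation of $g_k$ given the past lies in $\partial\varphi(V_k)$. With $t_k=\sum_{i<k}s_i$,*

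$$\mathbb E\|V_k-W(t_k)\|^2\le\|V_0-W(0)\|^2+8G^2\sum_{i<k}s_i^2 .$$

**Corollary 11** *Given integer training data and an integer test point with the promise $|W^\infty\cdot X_0|\ge1$, deciding the sign of $W^\infty\cdot X_0$ is PSPACE-complete.*

**Proof** Theorem 9 gives hardness. Each velocity of the flow solves a convex quadratic program with integer data of polynomial size. A nonzero velocity therefore has norm at least $2^{-\mathrm{poly}}$. As $L(0)=m$ and $L$ decreases at the rate of the squared speed, the flow stops by time $2^{\mathrm{poly}}$. By Lemma 10, subgradient descent with a constant step $s=2^{-\mathrm{poly}}$ approximates $W^\infty$ well enough. Its iterates lie in $s\mathbb Z^n$ and have polynomially many bits. ■

**Corollary 12** *On the data of Theorem 9, run subgradient descent on (1) with full batches, or with independently sampled examples or minibatches. Suppose $\|V_0\|^2\le2^N$, $\sum s_k=\infty$ and $\sum s_k^2\le2^N$. For every sufficiently large $k$, the sign of $V_k\cdot X_0$ decides $\Phi$ with probability at least $1-\mathrm{poly}(N)2^{-N}$.*

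**Proof** Apply Lemma 10 with $G=9m\sqrt n$, and then Markov's inequality. ■

This includes the schedule $s_k=1/(k+1)$. The hardness is thus independent of any designed order of the examples, and of the choice of subgradient at a kink.

The margin of our data is exponentially small, and an inverse-polynomial margin would make the problem easy. If the data are separable through the origin with margin $\gamma$, every subgradient at a point of positive loss has norm at least $\gamma$. The flow then stops by time $m/\gamma^2$. Lemma 10 approximates its end within $\epsilon$ in time polynomial in $m,n,G,1/\gamma$ and $1/\epsilon$.

## 6. Hardness of the RapMinos Algorithm

RapMinos normalizes its iterates. We use this to make the answer determine the entire output.

**Theorem 13** *From $\Phi$ one can compute in polynomial time an instance of (2) with $\nu=1/2$, balanced classes, overlapping reduced hulls and features in $\{-2,\dots,2\}$, together with two orthogonal directions. Their unit vectors $W_{\rm true}$ and $W_{\rm false}$ have the following properties.*

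1. *$W_{\rm true}$ is a global minimum, $W_{\rm false}$ is a strict local minimum, and $f(W_{\rm false})=2^Nf(W_{\rm true})>0$.*
2. *From the barycenter initialization, RapMinos returns $W_{\rm true}$ if $\Phi$ is true, and $W_{\rm false}$ otherwise.*
3. *It performs at least $5^D$ iterations.*

*Hence its output is PSPACE-hard to approximate within distance $1/2$, and its worst-case number of iterations is at least $2^{(m+n)^{\Omega(1)}}$.*

**Proof** Apply Theorem 8 with $\zeta=2^{-N}/12$. In the variables $\omega=(c,\psi,u,v)$, put $\omega^0=(Q,w^0)$ and

$$H(\omega)=\bar F(c/Q,\psi,u,v)+\delta\bigl(|c|+\epsilon_u|u|+\epsilon_v|v|\bigr)+\lambda(-\omega^0\cdot\omega)_+ ,$$

where $\epsilon_v=1/(4Q)$ and $\epsilon_u=2^{-N}\epsilon_v$. We choose a large $Q$, a small $\delta\le1$ and a large integer $\lambda$, in this order and all of polynomial bit length. The function $H$ is a sum of homogeneous hinges and is positive away from zero.

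*The two minima.* Let $e$ be either coordinate vector $e_u$ or $e_v$. Part 2 of Theorem 8 gives $H(e_u)=\delta\epsilon_u$ and $H(e_v)=\delta\epsilon_v$. It also gives $H(\omega)\ge\delta\epsilon_u\|\omega\|$ and

$$H(\omega)\ge(\omega\cdot e)H(e)+\delta\epsilon_u\operatorname{dist}(\omega,\mathbb Re)\qquad\text{if }\omega\cdot e\ge0. \tag{11}$$

On the unit sphere near $e$ we have $\omega\cdot e\ge1-\operatorname{dist}(\omega,\mathbb Re)^2$. So both vectors are strict local minima on the sphere, and $e_u$ is a global minimum.

*The flow of $H$.* From now on let $e=e_u$ if $\Phi$ is true, and $e=e_v$ otherwise. We show that every flow line starting within $\zeta$ of $\omega^0$ ends along the ray of $e$.

Compare it with the curve $(Q,w(t))$, $0\le t\le T$. For large $Q$, the last hinge vanishes on this curve. The defect is then at most $2\gamma_1/Q+2\delta$, whatever the value of $\lambda$. Choose $Q$ and $\delta$ so that its integral is at most $\zeta$. At time $T$ the flow is within $3\zeta$ of $Qe_c+e$.

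The curve $(Q-\delta t)e_c+(1-H(e)t)e$ is an exact flow line for $0\le t\le Q/\delta$. At its end, our flow is therefore within $3\zeta$ of a point $\alpha e$ with $\alpha\ge3/4$.

By (11) and Lemma 3, the distance to $\mathbb Re$ now decreases at rate at least $\delta\epsilon_u$. Every subgradient $g$ of $H$ satisfies $g\cdot e\le H(e)\le\delta\epsilon_v$. Thus $\omega\cdot e$ drops by at most $3\zeta2^N=1/4$ before the distance vanishes. The flow reaches the open ray of $e$ and follows it to the origin.

*The data.* Write $\mu H(\omega)=\sum_{i=1}^k(h_i\cdot\omega)_+$ with $h_k=-\mu\lambda\omega^0$. Choose $\mu$ and $P$ so that the $h_i$ have digit vectors $A_i\in\mathbb R^n$. Put

$$\hat H(W)=\sum_{i=1}^k(A_i\cdot W)_++2kn\sum_{l,\pm}(\pm R_l\cdot W)_+ .$$

The first sum is $k\sqrt n$-Lipschitz. By (6), $\hat H$ satisfies (3) with $\kappa=1$ and $S=\operatorname{im}\iota$. In particular, it is positive away from zero.

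List the normals of its hinges, with repetitions, as $Z_1,\dots,Z_{k'}$. The negative class consists of the $Z_i$ and $k'$ copies of the origin. The positive class is its reflection in the origin. For $\nu=1/2$ the hull weights are at most $1/k'$, so $f=2\hat H/k'$ and the hulls overlap. The difference of the barycenters is a positive multiple of $W^0=-\sum_iA_i$.

Let $W_{\rm true}$ and $W_{\rm false}$ be $\iota e_u$ and $\iota e_v$, normalized. The values of $\hat H$ at these points are below 1. Since $\|W\|\le\|\Pi W\|+\operatorname{dist}(W,S)$, inequality (3) extends their minimality properties from the sphere of $S$ to the whole sphere. This proves part 1.

*The initialization.* By Lemma 3, the flow of $\hat H$ from $W^0$ reaches a point $\iota\omega$ within time $k\sqrt n$. From then on it follows the flow of $H$. Since $\iota^\top R_l=0$,

$$\vartheta\omega=-\sum_{i=1}^k(1+t_i)h_i\qquad\text{for some }0\le t_i\le k\sqrt n .$$

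A positive multiple of $\omega$ thus differs from $\omega^0$ by at most

$$\frac{1+k\sqrt n}{\lambda}\sum_{i<k}\|h_i/\mu\| .$$

The sum does not depend on $\lambda$, and $n$ grows only logarithmically with $\lambda$. So the error is below $\zeta$ for a suitable $\lambda$. Homogeneity and Proposition 4 give part 2.

Finally, after this rescaling the flow stays within $2\zeta$ of $(Q,w(t))$ up to time $T$. Along that curve the tent gate goes from 0 to 1 and back at least $5^D$ times. A coordinate is monotone on a straight piece, so the flow has at least $2\cdot5^D$ pieces. Proposition 4 gives part 3. Formulas of length polynomial in $D$ give the stated worst case. ■

The same homogeneous function yields a result for a smooth loss.

**Corollary 14** *Consider gradient descent with step $1/(mn)$ on the logistic loss $\sum_i\log(1+e^{-y_iW\cdot X_i})$, with features in $\{-2,\dots,2\}$. Given the starting point and the number of steps in binary, predicting a test label is PSPACE-hard.*

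**Proof** Take the samples $(Z_i,-1)$, and let $X_0$ read $u-v$ as before. At time $t^*=\vartheta T/\mu$, the flow of $\hat H$ from $\iota\omega^0$ has $|W\cdot X_0|\ge1/2$, and the sign decides $\Phi$. Multiply the start and the time by $R$, so that this gap becomes $R/2$.

The logistic loss lies between $\hat H$ and $\hat H+m$. Adding the two subgradient inequalities shows that the squared distance between their flows grows at rate at most $2m$. With Lemma 10, the total error at time $Rt^*$ is at most $\mathrm{poly}(N)\sqrt{Rt^*}$. A large $R$ of polynomial bit length, with $Rt^*$ an integer, makes this less than $R/4$. ■

## 7. Conclusions and Further Work

Finding some minimizer of the hinge loss is a linear program, whereas identifying the one that steepest descent selects is PSPACE-complete. Unless P = PSPACE, no polynomial-time rule describes this choice on separable data, even approximately. For Eν–SVM, the good behavior observed for RapMinos and its initialization cannot be extended to all data sets.

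Our instances are worst-case and very badly conditioned, so the behavior on randomly perturbed data remains to be understood. For RapMinos we have treated only the Euclidean norm with zero tolerance, and we have not shown that its exact output is computable in polynomial space. It would also be interesting to know whether convex limits remain hard to approximate when the permitted error is a constant fraction of $\|W^\infty\|$.

## Appendix A. Proof for Lemma 5 (Permutation Sequence)

Label the leaves of a complete binary tree of depth $D$ with the values of the quantifier-free part of $\Phi$. Put a NAND gate at every inner node. Two consecutive levels compute an OR of ANDs, so the root computes $\Phi$.

For each node of height $h$ and each 5-cycle $\alpha$, we define a word of length $5^h$. Its product is $\alpha$ if the node is true, and the identity otherwise. At a leaf this is a single letter.

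Every 5-cycle is a commutator of two 5-cycles (Barrington, 1989). At an inner node, write $\alpha^{-1}=\beta\gamma\beta^{-1}\gamma^{-1}$. Start with $\alpha$, padded with identities to length $5^{h-1}$. Append the words of the left, right, left and right child for $\beta,\gamma,\beta^{-1},\gamma^{-1}$, respectively. The product is the identity if both children are true, and $\alpha$ otherwise.

At the root take $\alpha=(1\,2\,3\,4\,5)$. Any letter can be found by reading the base-5 digits of its position. ■

## Appendix B. Rate of Cyclic Projections

Let $h$ hyperplanes through the origin have independent integer normals of norm at most $A$, forming the rows of a matrix $U$. Let $V$ be their intersection, and let $\mathcal T$ be one cycle of projections. This map fixes $V$ and preserves $V^\perp$.

For a unit vector $x\perp V$, put $\epsilon=1-\|\mathcal Tx\|^2$. By Pythagoras, $\epsilon$ is the sum of the squared step lengths. So $x$ is within $\sqrt{h\epsilon}$ of every hyperplane, and $\|Ux\|^2\le h^2A^2\epsilon$.

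On the other hand, $\det UU^\top\ge1$ and $\operatorname{tr}UU^\top\le hA^2$. Hence $\|Ux\|^2\ge(hA^2)^{1-h}$. It follows that $\epsilon\ge(hA)^{-2h}$, and

$$\|\mathcal T^k-P_V\|\le\exp\bigl(-\tfrac12k(hA)^{-2h}\bigr).\qquad■$$

## Appendix C. Proof for Lemma 7 (Clock Circuit)

We first allow constant terms. Absolute values and $\operatorname{clip}(t)=t_+-(t-1)_+$ take two gates each.

Put $d_r=\tau$ and $d_i=|d_{i+1}-2^i|$ for $i=r-1,\dots,0$. These reflections preserve the distance to $\mathbb Z$, and $d_0\in[0,1]$. Hence $\operatorname{tent}(\tau)=(1-|4d_0-2|)_+$.

Next put $p_r=\tau$ and

$$\beta_i=\operatorname{clip}\bigl(4(p_{i+1}-2^i)\bigr),\qquad p_i=p_{i+1}-2^i\beta_i .$$

The $\beta_i$ always lie in $[0,1]$. Whenever $\operatorname{tent}(\tau)>0$, they are the binary digits of $\lfloor\tau\rfloor$.

Feed them to a Boolean circuit whose output $o_j$ indicates whether instruction $2^r-\lfloor\tau\rfloor$ names $H_j$. Implement NAND as $1-(a+b-1)_+$, which keeps all values in $[0,1]$. Then

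$$b_j=\bigl(B-B(\operatorname{tent}(\tau)+o_j-1)_+\bigr)_+$$

has the required values on $[1,2^r]$.

Finally, add the first gate $z_1=(\tau-1)_+$. Multiply every other constant term by $\tau-z_1=\min\{\tau,1\}$. Nothing changes for $\tau\ge1$. For $0\le\tau\le1$, positive homogeneity makes every gate equal to $\tau$ times its value at 1. ■

## Appendix D. Proof for Lemma 10 (Discrete Steps)

Put $\Delta_k=V_k-W(t_k)$. Let $\hat g$ be the conditional mean of $g_k$, and let $\bar g$ be the average of $-\dot W$ over $[t_k,t_{k+1}]$.

On this interval, monotonicity gives $(\hat g+\dot W(t))\cdot(V_k-W(t))\ge0$, and we have $\|W(t)-W(t_k)\|\le Gs_k$. Averaging yields $(\hat g-\bar g)\cdot\Delta_k\ge-2G^2s_k$.

Since $\Delta_{k+1}=\Delta_k-s_k(g_k-\bar g)$ and $\|g_k-\bar g\|\le2G$,

$$\mathbb E\|\Delta_{k+1}\|^2\le\mathbb E\|\Delta_k\|^2+8G^2s_k^2 .$$

Summing over $k$ proves the lemma. ■
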